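\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{hyperref}

\newcommand{\tb}{\mathbf{t}}
\newcommand{\lb}{{\boldsymbol{\ell}}}
\newcommand{\etab}{{\boldsymbol{\eta}}}
\newcommand{\thetab}{{\boldsymbol{\theta}}}
\newcommand{\Zk}{\mathring{\mathbb{Z}}^k}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Hb}{\mathcal{H}_\beta}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Pb}{\operatorname{P}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of the sharp boundary for exact variable selection\\ in sparse nonparametric models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A function of $d$ variables is observed in Gaussian white noise of intensity $\varepsilon$. It is a sum of smooth $k$-variate components, most of which vanish. Stepanova and Turcicova found the sharp boundary above which an adaptive selector identifies all nonzero components, and below which no selector does. We give a short, self-contained proof of their result that treats fixed and growing $k$ together. The upper bound comes from one Chernoff estimate. The lower bound comes from Chebyshev's inequality under an explicit Gaussian measure. We need no central limit theorem and no sharp asymptotics for the underlying extremal problem. The proof works under weaker conditions on $d$ and $k$, and shows that below the boundary the minimax probability of wrong selection tends to one.

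\medskip
\textit{2020MSC}: Primary: 62G08, Secondary: 62G20, 62C20
\end{abstract}

\section{Introduction}

Consider the Gaussian white noise model
\begin{equation}\label{model}
X_\varepsilon=f+\varepsilon W,
\end{equation}
in which $f\in L_2([0,1]^d)$ is unknown, $W$ is white noise on $[0,1]^d$, and the dimension $d$ grows as $\varepsilon\to0$. Let $\U$ be the collection of $k$-element subsets of $\{1,\ldots,d\}$, and put
\[
N=\#\,\U=\binom dk,\qquad L=\log N .
\]
The signal is assumed to have the sparse ANOVA form
\[
f(\tb)=\sum_{u\in\U}\eta_uf_u(\tb_u),\qquad \eta_u\in\{0,1\},\quad \tb_u=(t_j)_{j\in u},
\]
where $f_u$ integrates to zero in each of its arguments. Call $u$ \textit{active} if $\eta_u=1$. About $N^{1-\beta}$ sets are active, for an unknown \textit{sparsity index} $\beta\in(0,1)$, and the task is to find all of them.

The vector model $X_u=\mu\eta_u+\xi_u$, with independent standard normal $\xi_u$, shows what to expect. There the largest inactive observation is close to $\sqrt{2L}$ and the smallest active one is close to $\mu-\sqrt{2(1-\beta)L}$. The two groups separate when $\mu$ passes $(1+\sqrt{1-\beta})\sqrt{2L}$; see \cite{BNST,GS,GJWY} for precise results of this kind. Ingster and Stepanova \cite{ISt} obtained the same boundary in model (\ref{model}) for $k=1$, with $\mu$ replaced by the value of an extremal problem from minimax testing; see also \cite{BSt}. Stepanova and Turcicova \cite{ST} established it for every fixed $k$ and for $k\to\infty$. Their theorem is the subject of this article.

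The proof in \cite{ST}, which builds on \cite{GI,ISt}, is the only one known to us. It starts from sharp asymptotics for the extremal problem, taken from \cite{IS05} separately for fixed and growing $k$. The upper bound uses a continuity property of the extremal value and a partition of the alternative into three sets. The lower bound uses exponential tilting of a likelihood ratio, expansions of the tilted moments, and Lyapunov's central limit theorem, with different arguments for two ranges of the signal strength.

We replace these steps by three observations. First, the sharp asymptotics are unnecessary: it is enough that the extremal sequence be uniformly small, which follows by comparing a lattice ball with a cube. Second, the Chernoff bound for missing a component only improves as the mean of the statistic grows, so it covers the whole alternative at once. Third, a centred Gaussian measure with slightly inflated variances can take the place of the tilted measure. If the likelihood ratio is cut at its median under this measure, two moments suffice and there are no cases.

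The tools themselves are known. The selector is that of \cite{ST}. The form of the extremal sequence, inequality (\ref{saddle}) below, and the prior with random signs belong to Ingster's theory of minimax testing; see \cite{IS03} and Section 4 of \cite{GI}. Exponential bounds for weighted chi-square statistics are standard \cite{LM}, and so is counting lattice points by a Gaussian sum \cite{MO}. Reducing a lower bound to a comparison of active and inactive likelihood ratios is the approach of \cite{GS} and of \cite[Theorem 6 and Corollary 2]{BMNT}. Bounding two error probabilities through an auxiliary measure and Chebyshev's inequality goes back to \cite{Bl,SGB}. What we add is the choice of the auxiliary measure and of the cut, and the bound (\ref{flat}), which is uniform in $k$. No result of the cited works is assumed in our proofs.

\subsection{Regularity conditions}

For $l\ge1$, let $\phi_l(y)=\sqrt2\cos(2\pi ly)$ and $\phi_{-l}(y)=\sqrt2\sin(2\pi ly)$. For $\lb=(l_1,\ldots,l_k)$ in $\Zk=(\mathbb Z\setminus\{0\})^k$, let $\phi_\lb=\phi_{l_1}\otimes\cdots\otimes\phi_{l_k}$. Each component has an expansion $f_u=\sum_{\lb\in\Zk}\theta_\lb(u)\phi_\lb$. Fix a smoothness parameter $\sigma>0$ and set
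\[
c_\lb=(2\pi\|\lb\|)^\sigma,\qquad c_0=\min_{\lb}c_\lb=(2\pi\sqrt k)^\sigma,
\]
where $\|\cdot\|$ is the Euclidean norm. As in \cite{ST}, every $f_u$ lies in the unit Sobolev ball and has $L_2$-norm at least $r$. In other words, its sequence of coefficients belongs to
\[
\Theta(r)=\Big\{(\theta_\lb)_{\lb\in\Zk}:\ \sum_\lb c_\lb^2\theta_\lb^2\le1,\ \ \sum_\lb\theta_\lb^2\ge r^2\Big\}.
\]
All radii are taken in $(0,1/c_0]$, the range in which this set is nonempty.

\subsection{Problem statement}

The functions $\tb\mapsto\phi_\lb(\tb_u)$ are orthonormal, so by sufficiency model (\ref{model}) reduces to
\begin{equation}\label{seq}
X_{u,\lb}=\eta_u\theta_\lb(u)+\varepsilon\xi_{u,\lb},\qquad u\in\U,\quad\lb\in\Zk,
\end{equation}
with independent standard normal $\xi_{u,\lb}$. The array $\thetab=(\theta_\lb(u))$ ranges over $\Theta(r)^{\U}$. The vector $\etab=(\eta_u)$ ranges over the class $\Hb$ of binary vectors with
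\[
\sum_{u\in\U}\eta_u=N^{1-\beta}(1+o(1)).
\]
Precisely, the number of ones is required to lie in a given nonempty set of integers that are uniformly equivalent to $N^{1-\beta}$. Any such set is allowed, including the single value $\lfloor N^{1-\beta}\rfloor$.

A \textit{selector} is a measurable function $\tilde\etab$ of the data with values in $\{0,1\}^{\U}$. Its \textit{Hamming risk} is $\E_{\thetab,\etab}|\tilde\etab-\etab|$, where $|\tilde\etab-\etab|=\sum_u|\tilde\eta_u-\eta_u|$. The selector is \textit{exact} if this risk tends to zero uniformly in $\thetab$ and $\etab$.

\subsection{Notation}

Limits are taken as $\varepsilon\to0$. The numbers $\beta$ and $\sigma$ are fixed, while $d$, $k$ and $r$ may depend on $\varepsilon$. We write $b=\sqrt{1-\beta}$ and $x_+=\max(x,0)$. Sums and maxima without an index run over $\lb\in\Zk$.

\section{Construction of an exact selector}

The strength of the signal is measured by the nondecreasing function $a(r)>0$ given by
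\begin{equation}\label{extr}
a^2(r)=\frac1{2\varepsilon^4}\inf_{\theta\in\Theta(r)}\sum\theta_\lb^4 ,
\end{equation}
which is denoted by $a_{\varepsilon,k}(r)$ in \cite{ST}. The following lemma, proved in Section \ref{proofs}, contains all that we need to know about this problem.

\begin{lemma}\label{lem}
The infimum in {\rm(\ref{extr})} is attained at a finitely supported sequence $\theta^*$, unique up to signs. With $a=a(r)$, the numbers $v_\lb=v_\lb(r)=(\theta_\lb^*/\varepsilon)^2$ satisfy
\begin{gather}
\sum v_\lb\,(\theta_\lb/\varepsilon)^2\ \ge\ \sum v_\lb^2=2a^2\qquad\text{for all }\theta\in\Theta(r),\label{saddle}\\
\max v_\lb\le C^k a\,(\varepsilon^2a)^{k/(k+4\sigma)},\label{flat}
\end{gather}
where $C$ depends only on $\sigma$. The function $a(\cdot)$ takes every value in $(0,\,2^{-(k+1)/2}(c_0\varepsilon)^{-2}]$.
\end{lemma}

We impose a single growth condition:
\begin{equation}\label{growth}
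N\to\infty,\qquad k+\log L=o(\log\varepsilon^{-1}).
\end{equation}
Let $\Delta$ be the right-hand side of (\ref{flat}) at $a=\sqrt{8L}$. Then $\Delta\le8C^kL\,\varepsilon^{2/(1+4\sigma)}$ for small $\varepsilon$, so (\ref{flat}) and (\ref{growth}) give
\begin{equation}\label{Delta}
\max v_\lb(r)\le\Delta\quad\text{whenever }a(r)\le\sqrt{8L},\qquad\text{and}\qquad L\Delta\to0 .
\end{equation}

We now recall the selector of \cite{ST}. It uses a grid $\beta_m=m\rho$, $m=1,\ldots,M=\lfloor1/\rho\rfloor$, with small mesh $\rho>0$, and a number $\kappa>0$ (called $\epsilon$ there). They satisfy
\[
\rho\to0,\qquad\log M=o(L),\qquad\kappa\to0,\qquad\kappa L\to\infty .
\]
Choose radii $r_m$ such that
\[
a(r_m)=a_m:=(1+\sqrt{1-\beta_m})\sqrt{2L}.
\]
They exist for small $\varepsilon$, because under (\ref{growth}) the right endpoint of the interval in Lemma \ref{lem} is $\varepsilon^{-2+o(1)}$, while $a_m=\varepsilon^{-o(1)}$. Form the statistics
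\[
S_{u,m}=\sum\omega_{\lb,m}\big[(X_{u,\lb}/\varepsilon)^2-1\big],\qquad\omega_{\lb,m}=\frac{v_\lb(r_m)}{2a_m},
\]
whose weights satisfy $\sum\omega_{\lb,m}^2=1/2$. The selector $\hat\etab$, which does not involve $\beta$, is given by
\begin{equation}\label{selector}
\hat\eta_u=\ind\Big(\max_{1\le m\le M}S_{u,m}>t\Big),\qquad t=\sqrt{(2+\kappa)\log(NM)} .
\end{equation}

\section{Main results}

The first theorem bounds the risk of $\hat\etab$ above the selection boundary.

\begin{theorem}\label{upper}
Let $\beta\in(0,1)$ and $\sigma>0$, and assume {\rm(\ref{growth})}. If $r=r_\varepsilon$ satisfies
\[
\liminf_{\varepsilon\to0}\frac{a(r)}{\sqrt{\log\binom dk}}>\sqrt2\,(1+\sqrt{1-\beta}),
\]
then the selector {\rm(\ref{selector})} is exact:
\[
\lim_{\varepsilon\to0}\ \sup_{\etab\in\Hb}\ \sup_{\thetab\in\Theta(r)^{\U}}\E_{\thetab,\etab}|\hat\etab-\etab|=0 .
\]
\end{theorem}

The second theorem shows that every selector fails below the boundary.

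\begin{theorem}\label{lower}
Let $\beta\in(0,1)$ and $\sigma>0$, and assume {\rm(\ref{growth})}. If $r=r_\varepsilon$ satisfies
\[
\limsup_{\varepsilon\to0}\frac{a(r)}{\sqrt{\log\binom dk}}<\sqrt2\,(1+\sqrt{1-\beta}),
\]
then, with the infimum running over all selectors in model {\rm(\ref{seq})},
\[
\lim_{\varepsilon\to0}\ \inf_{\tilde\etab}\ \sup_{\etab\in\Hb}\ \sup_{\thetab\in\Theta(r)^{\U}}\Pb_{\thetab,\etab}(\tilde\etab\ne\etab)=1 .
\]
In particular, the lower limit of the minimax Hamming risk is at least $1$.
\end{theorem}

\subsection{The case of fixed $k$}

Theorems 1 and 2 of \cite{ST} assume that $k$ is fixed, $d\to\infty$ and $L=o(\log\varepsilon^{-1})$. These conditions imply (\ref{growth}), so both results follow from the theorems above.

\begin{remark}
For fixed $k$, the proofs below also work when $d\to\infty$ and $L=o(\varepsilon^{-2k/(k+2\sigma)})$. The last condition says exactly that $\Delta\to0$, and the radii $r_m$ still exist. This is all that Theorem {\rm\ref{lower}} needs, and Theorem {\rm\ref{upper}} holds if $\kappa$ is also chosen so that $\Delta=o(\kappa)$. For $k=1$ we recover the range $\log d=o(\varepsilon^{-2/(2\sigma+1)})$ considered in {\rm\cite{BSt,ISt}}.
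\end{remark}

\subsection{The case of growing $k$}

Theorems 3 and 4 of \cite{ST} assume that $k\to\infty$, $k=o(d)$, $\log\log d=o(k)$ and $L=o(\log\varepsilon^{-1})$. Since $N\ge(d/k)^k$, we then have $N\to\infty$ and, for small $\varepsilon$, $k\le L$. Thus (\ref{growth}) holds, and these two results follow as well. The condition $\log\log d=o(k)$ is not needed.

\section{Proof of Theorems}\label{proofs}

\begin{proof}[Proof of Lemma \ref{lem}]
For $T>c_0$, put
\[
g_\lb=(1-c_\lb^2/T^2)_+,\qquad x_\lb=g_\lb\Big/\sum_{\lb'}c_{\lb'}^2g_{\lb'},
\]
so that $\sum c_\lb^2x_\lb=1$. The sum $\sum x_\lb$ is continuous in $T$ and equals $c_0^{-2}$ for $T$ near $c_0$. It tends to zero as $T\to\infty$, because each $x_\lb$ does and $\sum_{c_\lb>K}x_\lb\le K^{-2}$ for every $K>0$. Choose $T$ with $\sum x_\lb=r^2$. Then $(\sqrt{x_\lb})\in\Theta(r)$, and every $\theta\in\Theta(r)$ satisfies
\[
\sum g_\lb\theta_\lb^2\ge\sum(1-c_\lb^2/T^2)\theta_\lb^2\ge r^2-T^{-2}=\sum g_\lb x_\lb .
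\]
As $x$ is proportional to $g$, this gives $\sum x_\lb\theta_\lb^2\ge\sum x_\lb^2$, or equivalently $\sum\theta_\lb^4\ge\sum x_\lb^2+\sum(\theta_\lb^2-x_\lb)^2$. Hence the minimizers are the sequences with $\theta_\lb^2=x_\lb$, and (\ref{saddle}) holds.

The value $a=\varepsilon^{-2}(\sum x_\lb^2/2)^{1/2}$ is also continuous in $T$ and tends to zero as $T\to\infty$. For $T$ near $c_0$, the sequence $x$ is spread evenly over the $2^k$ points $(\pm1,\ldots,\pm1)$, and $a=2^{-(k+1)/2}(c_0\varepsilon)^{-2}$. This proves the last assertion of the lemma.

To prove (\ref{flat}), write $T=c_0q^\sigma$. The support of $v$ is $\{\lb\in\Zk:\|\lb\|^2<kq^2\}$, so its size $n$ satisfies
\[
n\le\sum e^{k-\|\lb\|^2/q^2}\le e^k\Big(\int_{\mathbb R}e^{-y^2/q^2}dy\Big)^k\le(5q)^k .
\]
By the Cauchy--Schwarz inequality, for some $C_1=C_1(\sigma)\ge1$,
\begin{equation}\label{ball}
\varepsilon^{-2}=\sum c_\lb^2v_\lb\le T^2\sqrt{2n}\;a\le C_1^k\,q^{(k+4\sigma)/2}\,a .
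\end{equation}
If $q\ge2$, the cube $\{\lb\in\Zk:\max_j|l_j|\le q/2\}$ has $(2\lfloor q/2\rfloor)^k\ge(q/2)^k$ points. At each of them $g_\lb\ge1-4^{-\sigma}$, whereas $g_\lb\le1$ everywhere. Therefore
\begin{equation}\label{cube}
2a^2=\sum v_\lb^2\ge(q/2)^k(1-4^{-\sigma})^2\max v_\lb^2 ,
\end{equation}
and for $q<2$ this inequality is trivial. Now (\ref{ball}) gives $q^{-k/2}\le C_1^k(\varepsilon^2a)^{k/(k+4\sigma)}$, and substitution into (\ref{cube}) yields (\ref{flat}).
\end{proof}

In the two remaining proofs, $\varepsilon$ is sufficiently small.

\begin{proof}[Proof of Theorem \ref{upper}]
If $Y\sim\mathcal N(\mu,1)$ and $|z|<1/2$, then
\[
\log\E e^{z(Y^2-1)}=-z-\tfrac12\log(1-2z)+\frac{z\mu^2}{1-2z}\le\frac{z^2}{1-2|z|}+\frac{z\mu^2}{1-2z},
\]
by the power series of the logarithm. We have $\sqrt{2L}\le a_m\le\sqrt{8L}$ and $t\sim\sqrt{2L}$, so $t\,\omega_{\lb,m}\le\Delta$ by (\ref{Delta}). Summing over $\lb$ with $\mu_\lb=\eta_u\theta_\lb(u)/\varepsilon$, we obtain
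\begin{equation}\label{mgf}
\log\E_{\thetab,\etab}e^{xS_{u,m}}\le\frac{x^2}{2(1-2\Delta)}+x\sum\frac{\omega_{\lb,m}\,\mu_\lb^2}{1-2x\,\omega_{\lb,m}},\qquad|x|\le t .
\end{equation}

Let $u$ be inactive. The union bound, Markov's inequality and (\ref{mgf}) with $x=t$ give
\[
\Pb_{\thetab,\etab}(\hat\eta_u=1)\le M\exp\Big(-t^2+\frac{t^2}{2(1-2\Delta)}\Big)\le N^{-1}e^{-\kappa L/2+O(L\Delta)} .
\]

Let $u$ be active. Fix $\delta>0$ such that $b+2\delta<1$ and $a(r)>(1+b+2\delta)\sqrt{2L}$ for small $\varepsilon$. Since $\rho\to0$, some $m$ satisfies $b+\delta\le\sqrt{1-\beta_m}\le b+2\delta$. Then $a(r_m)<a(r)$, so $r_m<r$ and $\Theta(r)\subseteq\Theta(r_m)$. By (\ref{saddle}), $\sum\omega_{\lb,m}\mu_\lb^2\ge a_m\ge(1+b+\delta)\sqrt{2L}$. Markov's inequality and (\ref{mgf}) with $x=-y$, where $y=b\sqrt{2L}\le t$, give
\begin{align*}
\Pb_{\thetab,\etab}(\hat\eta_u=0)\le\Pb_{\thetab,\etab}(S_{u,m}\le t)&\le\exp\Big(yt+\frac{y^2}{2(1-2\Delta)}-\frac{y\,a_m}{1+2\Delta}\Big)\\
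&\le N^{2b+b^2-2b(1+b+\delta)+o(1)}=N^{-b^2-2b\delta+o(1)} .
\end{align*}

Neither bound depends on $u$, $\thetab$ or $\etab$. At most $N$ sets are inactive and at most $2N^{b^2}$ are active. The maximum risk is therefore at most
\[
e^{-\kappa L/2+O(L\Delta)}+2N^{-2b\delta+o(1)}\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Write $a=a(r)$ and $v_\lb=v_\lb(r)$, and fix $\gamma\in(0,1)$ such that $a\le\gamma(1+b)\sqrt{2L}$ for small $\varepsilon$. By (\ref{Delta}), $\max v_\lb\le\Delta$.

\medskip
\textit{The prior.} Let $s\sim N^{b^2}$ be a number of ones allowed in $\Hb$. Draw $\etab$ uniformly among the vectors with $s$ ones, and put $\theta_\lb(u)=\pm\varepsilon\sqrt{v_\lb}$ with independent fair signs. This prior is supported on $\Hb\times\Theta(r)^{\U}$. Coordinates with $v_\lb=0$ are pure noise and can be discarded. Given $\etab$, the remaining finite vectors $Y_u=(X_{u,\lb}/\varepsilon)_\lb$ are independent with laws $P_{\eta_u}$, where $P_0$ is standard Gaussian and
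\[
\lambda(y):=\log\frac{dP_1}{dP_0}(y)=\sum\Big(\log\cosh(\sqrt{v_\lb}\,y_\lb)-\frac{v_\lb}2\Big).
\]
The posterior probability of $\etab$ is proportional to $\exp\big(\sum_u\eta_u\lambda(Y_u)\big)$, and no selector is correct with higher average probability than the posterior mode. If $\lambda(Y_u)>z>\lambda(Y_{u'})$ for some inactive $u$, active $u'$ and real $z$, then the mode is wrong, because exchanging $u$ and $u'$ increases the posterior. Hence, for any $z$, every selector is correct with average probability at most
\begin{equation}\label{bayes}
\exp\big(-(N-s)P_0(\lambda>z)\big)+\exp\big(-sP_1(\lambda<z)\big).
\end{equation}
It remains to find $z=z_\varepsilon$ for which this tends to zero.

\medskip
\textit{The auxiliary measure.} Put
\[
h=\frac1{1+b},\qquad\tau_\lb=1+hv_\lb,\qquad Q=\bigotimes_\lb\mathcal N(0,\tau_\lb),\qquad Z_i=\log\frac{dQ}{dP_i}\quad(i=0,1).
\]
Then $Z_0=\frac12\sum(hv_\lb\,y_\lb^2/\tau_\lb-\log\tau_\lb)$ and $Z_1=Z_0-\lambda$. Since $\sum v_\lb^2=2a^2$ and $x-\log(1+x)\le x^2/2$ for $x\ge0$,
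\[
\E_QZ_0\le\frac{h^2a^2}2\le\gamma^2L,\qquad\var_QZ_0=h^2a^2=O(L).
\]
The second derivative of $\log\cosh x$ is $1-\tanh^2x\in[1-x^2,1]$, so $x^2/2-x^4/12\le\log\cosh x\le x^2/2$. Using also $\log\cosh x\ge0$ and $\E_Qy_\lb^4=3\tau_\lb^2$, we get
\begin{gather*}
\E_Q\lambda\ge\sum\Big(\frac{v_\lb\tau_\lb}2-\frac{v_\lb^2\tau_\lb^2}4-\frac{v_\lb}2\Big)\ge ha^2-\frac{(1+\Delta)^2a^2}2,\\
\var_Q\lambda\le\sum\E_Q\Big(\frac{v_\lb y_\lb^2}2\Big)^2=\frac34\sum v_\lb^2\tau_\lb^2=O(L).
\end{gather*}
As $1-h=b/(1+b)$, it follows that
\[
\E_QZ_1\le\frac{(1-h)^2a^2}2+O(L\Delta)\le(\gamma^2b^2+o(1))L,\qquad\var_QZ_1=O(L).
\]
Since $\gamma^2<\gamma$, Chebyshev's inequality shows that the event
\[
G=\{Z_0\le\gamma L,\ Z_1\le\gamma b^2L\}
\]
has probability $Q(G)=1-O(1/L)\ge3/4$.

\medskip
\textit{The cut.} Let $z$ be a median of $\lambda$ under $Q$. As a sum of independent atomless variables, $\lambda$ has no atoms, so $Q(\lambda>z)=Q(\lambda<z)=1/2$. Therefore
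\begin{align*}
P_0(\lambda>z)&\ge\E_Q\big[e^{-Z_0}\,\ind(G\cap\{\lambda>z\})\big]\ge\tfrac14N^{-\gamma},\\
P_1(\lambda<z)&\ge\E_Q\big[e^{-Z_1}\,\ind(G\cap\{\lambda<z\})\big]\ge\tfrac14N^{-\gamma b^2}.
\end{align*}
Because $N-s\sim N$, $s\sim N^{b^2}$ and $\gamma<1$, both terms in (\ref{bayes}) tend to zero. This proves the first assertion. The second follows from $|\tilde\etab-\etab|\ge\ind(\tilde\etab\ne\etab)$.
\end{proof}

\end{document}
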